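# GPTQ with Clipping after a Random Rotation: Θ(log log n) Bits Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GPTQ, the standard rounding method in post-training quantization, when it rounds to the nearest point of a $b$-bit grid after a uniformly random rotation of $\mathbb R^n$. Its basic error bound assumes an unbounded grid, and the finite-grid counterparts of that bound modify the algorithm. This work determines, up to a constant factor, how many bits the unmodified algorithm needs. We first show that with $(1+o(1))\log_2\log n$ bits and a negligible damping, the no-clipping bound holds up to a lower-order term, with high probability, for every Hessian and weight vector. We then show that at any fixed bit-width, undamped GPTQ misses the bound by a factor $n^{1-\delta}$ on steep power-law spectra. Finally, for every $b\le c\log\log n$, we construct one Hessian on which GPTQ misses the bound by a factor $n^{2^{-O(b)}}$ for every choice of damping.

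## 1 Introduction

In post-training quantization, a weight vector $w\in\mathbb R^n$ is replaced by a vector $\widehat w$ whose coordinates lie on a grid of $2^b$ points with spacing $\Delta$. The target is to minimize
$$\mathrm{Err}=(\widehat w-w)^\top H(\widehat w-w),$$
where the Hessian $H\succeq0$ is the second-moment matrix of the layer's inputs. A widely used pipeline draws a random orthonormal basis [4] and then runs GPTQ [10]. In each round, GPTQ rounds one coordinate and re-solves a least-squares problem over the remaining ones. On an unbounded grid, its error is at most $\frac{\Delta^2}{4}\sum_kD_k$, where the $D_k$ are the pivots of the LDL decomposition of the Hessian [4, 6]. We call this the *no-clipping bound*.

A finite grid raises two difficulties. Re-solving can push a coordinate out of range, where it is clipped. The clipping error is then passed to the remaining coordinates, where it can cause more clipping. Two examples show what is at stake.

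**Example 1.1 (Power-law spectra).** Let $H$ have eigenvalues $i^{-\alpha}$ with $\alpha\ge3$. Rounding generic weights independently costs about $\Delta^2\operatorname{tr}H=\Theta(\Delta^2)$. In a random basis, the expected no-clipping bound is $\Theta(\Delta^2/n)$ (cf. Proposition 2.1). Re-solving therefore promises to gain a factor of $n$.

**Example 1.2 (A bad basis).** Chee et al. [4, Section 5.2] construct a Hessian on which clipped GPTQ is numerically worse than independent rounding. The example is tailored to one basis, so it leaves open whether a random rotation removes the problem.

Does a random rotation make clipping harmless? If not, can it be made harmless by tuning the damping, that is, the multiple of the identity that GPTQ adds to $H$? How many bits are needed before the no-clipping bound can be trusted? This work answers these questions.

### 1.1 Our Contributions

Let $\mathcal D(H)$ be the expected sum of the pivots of $H$ in a random basis.

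**Clipping is harmless with $(1+o(1))\log_2\log n$ bits.** If the damped Hessian has condition number $\kappa$, the no-clipping bound holds up to a lower-order term, except with probability $O(b^{3/2}2^{-b}(\log(n\kappa)+b))$ (cf. Theorem 3.1). The bit-width thus depends doubly logarithmically on $\kappa$. The algorithm keeps its usual feedback coefficients and its deterministic rounding.

**At a fixed bit-width, almost all of the gain can be lost.** On a steep power-law spectrum, undamped GPTQ exceeds $\Delta^2\mathcal D(H)$ by a factor $n^{1-\delta}$, for every weight vector and grid spacing (cf. Theorem 4.1).

**No damping helps below $c\log\log n$ bits.** A single Hessian defeats all damping parameters (cf. Theorem 5.1). Hence the required bit-width is $\Theta(\log\log n)$. When the grid covers the weights, it does contain a far better point (cf. Proposition 5.3).

| Bit-width | Damping | Hessian | $\mathrm{Err}/(\Delta^2\mathcal D(H))$ |
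|---|---|---|---|
| $b\ge(1+o(1))\log_2\log n$ | $\operatorname{tr}H/n^2$ | arbitrary | $O(1)$ in probability |
| fixed $b$ | none | steep power law | $\ge n^{1-\delta}$ |
| $b\le c\log\log n$ | arbitrary | Section 5 | $\ge n^{2^{-O(b)}}$ |

*Table 1: Our results for clipped GPTQ in a random basis.*

### 1.2 Related Work

**Guarantees for GPTQ.** Chee et al. [4] analyzed GPTQ on an unbounded grid and introduced random rotations. Their finite-grid theorem uses stochastic rounding and a different feedback matrix, chosen to prevent clipping. That variant is also the one analyzed in [17]. J. Chen et al. [6] and Birnick [2] identified GPTQ with Babai's nearest-plane algorithm, whose error bound assumes no clipping.

Zhang et al. [18] proved deterministic bounds on an unbounded grid and controlled the alphabet size of a stochastic variant. Their estimates of the dynamic range deteriorate polynomially as the damping tends to zero. Li [14] studied random rotations in the high-rate regime. Keung et al. [13] noted that, because of saturation, trace benchmarks are not finite-level guarantees. To our knowledge, neither side of our threshold was known for the unmodified algorithm.

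**Re-solving and noise shaping.** The proof of Theorem 3.1 uses a stopping-time technique from the analysis of re-solving policies, as in Jasin and Kumar [12] and Z. Chen et al. [7]. One normalizes the residual by the number of remaining rounds, splits its increments into a martingale and a drift, and stops when it leaves a stable region. Here the residual is high-dimensional and the increments can have Cauchy tails. Quantizer overload is also a classical concern in sigma-delta modulation [8].

## 2 Preliminaries

We write $|x|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive absolute constants. Let $H\ne0$ have eigenvalues $h_1\ge\dots\ge h_n\ge0$. For a damping $\lambda\ge0$, put $A=H+\lambda I$. We always assume $A\succ0$.

Let $L=2^b$ and $R=(L-1)\Delta/2$. The grid is
$$\mathcal A=\{\pm\Delta/2,\pm3\Delta/2,\dots,\pm R\},$$
and $Q$ maps a real number to its nearest grid point, with a fixed rule for ties. The parameters $\lambda$ and $\Delta$ are fixed before the rotation is drawn.

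It is convenient to keep $H,w$ fixed and rotate the basis. Let $o_1,\dots,o_n$ be a Haar-distributed orthonormal basis. Let $S_k=\operatorname{span}(o_1,\dots,o_k)$, let $E_k$ be the projection onto $S_k$, and let $A_k=E_kAE_k$, viewed as an operator on $S_k$.

> **Algorithm 1: GPTQ with clipping.** Set $y_n=0$. For $k=n,\dots,1$:
> 1. Re-solve $u_k=\arg\min_{u\in S_k}\|u+y_k-w\|_A$.
> 2. Set $s_k=\langle u_k,o_k\rangle$ and $q_k=Q(s_k)$.
> 3. Set $y_{k-1}=y_k+q_ko_k$.
>
> Output $\widehat w=y_0$.

This is the least-squares form of the usual Cholesky implementation [18]. We write
$$x_k=u_k+y_k,\qquad e_k=q_k-s_k,\qquad \sigma_k=|u_k|/\sqrt k .$$
Let $\mathcal F_k$ be generated by $o_{k+1},\dots,o_n$, and let $\mathbb E_k,\mathbb P_k$ be conditional on $\mathcal F_k$. Then $u_k$ and $A_k$ are $\mathcal F_k$-measurable, while $o_k$ is conditionally uniform on the unit sphere of $S_k$. In particular, $\sigma_k^2=\mathbb E_ks_k^2$. We call $\sigma_k$ the *load* in round $k$.

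The optimality condition is $E_kA(x_k-w)=0$. Consequently, given $\mathcal F_k$, the remaining rounds are a fresh run of Algorithm 1 in $S_k$, with matrix $A_k$ and weight vector $u_k$. We call this the *restart property*.

**The no-clipping benchmark.** The $k$-th pivot is
$$D_k=\operatorname{dist}(A^{1/2}o_k,A^{1/2}S_{k-1})^2=1/\langle o_k,A_k^{-1}o_k\rangle .$$
Minimizing $\|v-u_k\|_{A_k}$ subject to $\langle v,o_k\rangle=q_k$ gives the standard identities
$$u_{k-1}+q_ko_k=u_k+e_kD_kA_k^{-1}o_k,\qquad \|\widehat w-w\|_A^2=\sum_ke_k^2D_k. \tag{1}$$
Without clipping, $|e_k|\le\Delta/2$, which gives the no-clipping bound. Define $\mathcal D(A)=\mathbb E\sum_kD_k$. The distance formula extends this definition to singular matrices.

**Proposition 2.1.** $\frac1n\sum_iih_i\le\mathcal D(H)\le\frac Cn\sum_iih_i$.

In particular, $\mathcal D(H+\lambda I)\le C\mathcal D(H)$ whenever $\lambda\le\operatorname{tr}H/n^2$.

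## 3 Clipping Is Harmless with $\log\log n$ Bits

**Theorem 3.1.** *Let $A$ have condition number $\kappa$, and suppose that $R\ge C\sqrt b\,|w|/\sqrt n$. With probability at least $1-Cb^{3/2}2^{-b}(\log(n\kappa)+b)$,*
$$\mathrm{Err}\le\|\widehat w-w\|_A^2\le\frac{\Delta^2}{4}\sum_kD_k+2^{-b}\Delta^2\mathcal D(A).$$

The proof is in Appendix B. A round can raise the load substantially only if $A_k^{-1}$ has low effective rank. In expectation, such a round also removes a substantial fraction of $\operatorname{tr}A_k^{-1}$. This trace can fall by a factor of at most $n\kappa$, which limits the total increase of the load. Clipping may still occur in many rounds, but its total cost is small.

**Corollary 3.2.** *Let $w\neq0$, $\lambda=\operatorname{tr}H/n^2$, $R=C\sqrt b\,|w|/\sqrt n$ and $2^b\ge\log n\,(\log\log n)^2$. For every $p\in(0,1)$, with probability at least $1-p-o(1)$,*
$$\mathrm{Err}=O\!\left(\frac{\Delta^2\mathcal D(H)}p\right)=O\!\left(\frac{b\,4^{-b}}{p}\cdot\frac{|w|^2(\operatorname{tr}H^{1/2})^2}{n^2}\right).$$

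Chee et al. [4] obtained the last rate, with additional powers of $\log n$, for their modified algorithm.

## 4 Overload without Damping

We now show that the bit-width in Section 3 cannot be replaced by a constant.

**Theorem 4.1.** *For every $b\ge1$ and $\delta>0$ there is $\alpha_0$ with the following property. Fix $\alpha\ge\alpha_0$, and let $h_i=i^{-\alpha}$ and $\lambda=0$. Uniformly in $w$ and $\Delta$, with probability $1-o(1)$ as $n\to\infty$,*
$$\mathrm{Err}\ge n^{1-\delta}\Delta^2\mathcal D(H).$$

The main step shows that a steep spectrum forces the load far outside the grid, from any starting point.

**Lemma 4.2 (Overload).** *Let $C_1$ be a sufficiently large absolute constant. Let $K\ge2$, $\varepsilon=(KL)^{-C_1}$ and $\ell=\lceil\varepsilon k\rceil$. Run Algorithm 1 in dimension $2k$, with any weight vector, on a matrix whose eigenvalues $\mu_1\ge\dots\ge\mu_{2k}>0$ satisfy*
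$$\mu_{m+\ell}\le\varepsilon^4\mu_m\qquad\text{for all integers } m\in[k/2,3k/2].$$
*Then $\mathbb P(\sigma_k<KR)\le Ck^2e^{-c\varepsilon^2k}$.*

To see why, consider the shortest vector in $S_t$ that cancels the error in the top $m$ eigendirections. The spectral gap forces $u_t$ to be almost as long as this vector. As $t$ approaches $m$, its squared length per coordinate first catches up with the current lower bound on the squared load. It then exceeds that bound by $c\Delta^2$, because rounding always adds noise. After $O(K^2L^2)$ repetitions, the load exceeds $KR$.

An overloaded quantizer responds only weakly to feedback. The error in the top eigendirection then behaves almost like an uncontrolled random walk.

**Proposition 4.3.** *Fix $K\ge20$. Suppose that $N\le n/8$, $(KL)^{2C_1}\le\alpha\le N^{1/8}$, and*
$$h_i=i^{-\alpha}\ \ (i\le2N),\qquad h_i+\lambda\le i^{-\alpha}+\frac{(2N)^{-\alpha}}n\ \ (i\le n),\qquad\lambda(|w|^2+nR^2)\le\frac{R^2}N .$$
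*Then $\mathrm{Err}\ge N^{1-10/K}R^2/n$ with probability $1-o(1)$ as $N\to\infty$. The $o(1)$ term depends only on $K$ and $N$.*

These results are proved in Appendix C.

## 5 Tuning the Damping – A Matching Lower Bound

A large damping hides the steep part of the spectrum from the algorithm. We therefore add many small eigenvalues, which such a damping would hide as well. Set
$$\alpha=(20L)^{2C_1},\qquad N=\big\lfloor n^{0.1/\alpha}/2\big\rfloor,\qquad n_1=\lceil n^{0.9}\rceil,\qquad\theta=n_1^{-2},$$
and let
$$h_i=\begin{cases}i^{-\alpha},&i\le2N,\\ \theta,&2N<i\le2N+n_1,\\0,&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for $1\le b\le c\log\log n$. Let $H$ satisfy (2), and let $w\sim\mathcal N(0,I_n)$ be independent of the basis. Uniformly in $b$, $\lambda>0$ and $\Delta\in[1/\log n,\log n]$, with probability $1-o(1)$,*
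$$\mathrm{Err}\ge n^{2^{-Cb}}\Delta^2\mathcal D(H)\ge e^{\sqrt{\log n}}\Delta^2\mathcal D(H).$$

Proposition 4.3 handles small damping, and the next lemma handles the rest.

**Lemma 5.2.** *In the setting of Theorem 5.1, if $\lambda\ge(2N)^{-\alpha}/(2n)$, then $\mathrm{Err}\ge1/(8L^2n_1)$ with probability $1-o(1)$.*

The theorem includes grids that are wide enough to contain all the rotated weights. For those grids, the failure is due to the algorithm.

**Proposition 5.3.** *Let $H\succeq0$, $w\sim\mathcal N(0,I_n)$ and $R\ge2\sqrt{\log n}$. With probability $1-o(1)$, some vector with coordinates in $\mathcal A$ has error $O(\Delta^2\mathcal D(H)\log n)$.*

This last statement is a routine use of the walk of Lovett and Meka [15], which was applied to quantization in [3]. The proofs are in Appendix D.

## 6 Concluding Remarks

After a Haar rotation, $\Theta(\log\log n)$ bits are necessary and sufficient for GPTQ, with the best damping, to meet its no-clipping benchmark on all Hessians. We have not determined the leading constant, which is at most $1$ when the outer logarithm is binary. The lower bounds are asymptotic and use very steep spectra, so they do not predict failure on a particular network. Our analysis does not cover randomized Hadamard transforms, data-dependent coordinate orders, or scales computed after the rotation.

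# Appendix

Appendix A collects standard facts and proves Proposition 2.1. Appendices B, C and D contain the proofs for Sections 3, 4 and 5. Each proves its theorem first and its supporting statements afterwards.

## A Standard Facts and the Benchmark

### A.1 Standard Facts

Let $z$ be uniform on the unit sphere of a $k$-dimensional space, where $k\ge2$.

**(F1)** For a unit vector $a$, the variable $\zeta=\sqrt k\langle a,z\rangle$ has variance $1$ and satisfies $\mathbb P(|\zeta|>t)\le2e^{-t^2/2}$ and $\mathbb P(|\zeta|\le t)\le t$. For $k\ge3$, its density is symmetric, unimodal and at most $1/2$. Its total variation distance from $\mathcal N(0,1)$ is at most $C/k$ [9].

**(F2)** If $a\ne0$ and $s=\langle a,z\rangle$, then by symmetry $\mathbb E[f(s)z]=a\,\mathbb E[f(s)s]/|a|^2$ for every bounded $f$.

**(F3)** A projection $P$ of rank $d$ satisfies $|Pz|^2\in[d/(2k),2d/k]$, except with probability $2e^{-cd}$ [16]. The same holds for a fixed unit vector and a uniformly random projection.

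For the next two facts, $E$ projects onto a uniformly random $k$-dimensional subspace of $\mathbb R^n$.

**(F4)** Let $W$ be a fixed subspace of dimension $m<k$. Except with probability $4e^{-t^2/2}$, all unit vectors $x\in W$ satisfy
$$\frac{\sqrt k-\sqrt m-t}{\sqrt n+\sqrt m+t}\le|Ex|\le\frac{\sqrt k+\sqrt m+t}{(\sqrt n-\sqrt m-t)_+}.$$
To see this, fix $E$ instead, represent $W$ as the range of a Gaussian matrix, and use the extreme singular value bounds in [5]. In particular, $|Ex|\ge(k-m)/(12\sqrt{kn})$, except with probability $4e^{-(k-m)^2/(32k)}$.

**(F5)** If $B\succeq0$ and $k\le n/4$, then $\|EBE\|\le C(k\|B\|+\operatorname{tr}B)/n$, except with probability $2e^{-ck}$. Indeed, with this probability an $n\times k$ Gaussian matrix $G$ satisfies $\|B^{1/2}G\|\le\sqrt{\operatorname{tr}B}+2\sqrt{k\|B\|}$ and $s_{\min}(G)\ge\sqrt n/4$ [5, 11].

**(F6)** For $k\ge3$ and every vector $a$,
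$$\mathbb E\operatorname{dist}(\langle a,z\rangle,\mathcal A)^2\ge\nu:=\Delta^2/48 .$$
This is clear for $a=0$. Otherwise, by unimodality, $|\langle a,z\rangle|$ is a mixture of uniform variables on intervals $[0,t]$. At least a third of each such interval is at distance at least $\Delta/4$ from $\Delta(\mathbb Z+\frac12)$.

**(F7)** Let $X_1,\dots,X_d\ge0$ be adapted, with conditional second moments at most $v$. Their sum falls below the sum of their conditional means by more than $t$ with probability at most $e^{-t^2/(2dv)}$. This is the Chernoff bound obtained from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

### A.2 Proof of Proposition 2.1

Let $P$ project onto $H^{1/2}S_{k-1}$. Averaging over $o_k$ given $S_{k-1}$ yields
$$\mathbb ED_k=\frac{\mathbb E\|(I-P)H^{1/2}\|_F^2}{n-k+1}.$$
The numerator is at least $\sum_{i\ge k}h_i$, which proves the lower bound.

The proof of [11, Theorem 10.5] bounds the numerator by $(1+\frac r{p-1})\sum_{i>r}h_i$ whenever $r+p=k-1$ and $r,p\ge2$. Taking $r=\lfloor k/2\rfloor-1$ gives $\mathbb ED_k\le\frac4n\sum_{i\ge\lfloor k/2\rfloor}h_i$ for $6\le k\le\lceil n/2\rceil$. By exchangeability, $\mathbb ED_k$ is nonincreasing in $k$, and $\mathbb ED_1=\operatorname{tr}H/n$. Summing over $k$ proves the upper bound. ∎

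## B Missing Proofs in Section 3

### B.1 Proof of Theorem 3.1

Let $\Lambda=\log(n\kappa)+b$ and $k_0=C_2b$, where $C_2$ is a large absolute integer. Define
$$\bar\sigma_k=\frac{|u_k|}{\sqrt{\max\{k,k_0\}}},\qquad\sigma_+=\frac R{\sqrt{k_0}},\qquad\sigma_-=\Delta\sqrt{\log(3n)} .$$
The assumption on $R$ gives $\bar\sigma_n\le\sigma_+/2$. Call round $k$ *active* if $\bar\sigma_j\le\sigma_+$ for all $j\ge k$.

In an active round with $k\le k_0$, we have $|s_k|\le|u_k|\le R$. In an active round with $k>k_0$, (F1) gives $\mathbb P_k(|s_k|>R)\le2e^{-k_0/2}$. Also, $|e_k|\le\Delta/2$ if $|s_k|\le R$, and $|e_k|\le|s_k|$ otherwise. Since $R\le L\Delta$ and $C_2$ is large, every active round satisfies
$$\mathbb P_k(|s_k|>R)\le1/L,\qquad\mathbb E_ke_k^4\le C\Delta^4. \tag{3}$$

**One round.** For $k\ge2$, put
$$M_k=\frac{A_k^{-1}}{\operatorname{tr}A_k^{-1}},\qquad\omega_k=\operatorname{tr}M_k^2\in[1/k,1],\qquad f_k=\frac{M_ko_k}{\langle o_k,M_ko_k\rangle}-o_k .$$
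Then $f_k\perp o_k$, and (1) gives $u_{k-1}=u_k-s_ko_k+e_kf_k$. Define
$$J_k=\frac{|e_k||f_k|}{\sqrt{k-1}},\qquad T_k=\frac{\sigma_k^2-s_k^2}{2\sigma_k(k-1)},\qquad G_k=\frac{e_k\langle u_k,f_k\rangle}{\sigma_k(k-1)},$$
with $T_k=G_k=0$ if $k\le k_0$ or $u_k=0$. The triangle inequality and concavity of the square root give
$$\bar\sigma_{k-1}\le\bar\sigma_k+T_k+J_k. \tag{4}$$
If $k>k_0$ and $u_k\ne0$, expanding $|u_{k-1}|^2$ before using concavity gives
$$\bar\sigma_{k-1}\le\bar\sigma_k+T_k+G_k+\frac{J_k^2}{2\sigma_k}. \tag{5}$$
Call a round $k\ge2$ *light* if $k>k_0$ and $\omega_k\le1/400$, and *heavy* otherwise.

**Lemma B.1.** *We have $\mathbb E\sum_{k\ge2}\omega_k\le3\log(n\kappa)$ and $\mathbb P_k(|f_k|\ge t\sqrt k)\le1/t$.*

**Lemma B.2.** *In an active light round, $\mathbb E_kJ_k^2\le C\Delta^2\omega_k$. If also $\sigma_k\ge\sigma_-$, then $\mathbb E_kG_k^2\le C\Delta^2\omega_k$ and $\mathbb E_kG_k\le C\Delta\omega_k$.*

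**Lemma B.3.** *In an active round, $\mathbb E_k[D_ks_k^2\mathbf 1\{|s_k|>R\}]\le C\Delta^2L^{-2}\,\mathbb E_kD_k$.*

**All rounds are active.** By Lemma B.1, the expected number of heavy rounds is at most $C\Lambda$. Together with (3), this shows that, except with probability $C\Lambda/L$, every active heavy round has $|s_k|\le R$ and $|f_k|\le L\sqrt k$. In such a round, $J_k\le\Delta|f_k|/\sqrt k$.

The $T_k$ of the active rounds are martingale differences. They vanish for $k\le k_0$, and by (F1) their conditional subexponential norms are at most $C\sigma_+/k$. By the maximal Bernstein inequality, all their partial sums have absolute value at most $\sigma_+/8$, except with probability $2e^{-ck_0}\le2/L$.

Let $\sum^*$ range over the active light rounds with $\sigma_k\ge\sigma_-$, and set
$$\begin{aligned}Z={}&\sigma_-+\sum_{\text{active heavy}}\frac{\Delta|f_k|}{\sqrt k}\mathbf 1\{|f_k|\le L\sqrt k\}+\max_{\text{active light}}J_k\\&+\sum\nolimits^*\Big((\mathbb E_kG_k)_++\frac{J_k^2}{2\sigma_k}\Big)+2\max_j\Big|\sum\nolimits^*_{k\ge j}(G_k-\mathbb E_kG_k)\Big| .\end{aligned}$$
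By Lemma B.1, each heavy round contributes at most $C\Delta b$ in conditional expectation. By Lemma B.2 and $\sigma_-\ge\Delta$, the fourth term has expectation at most $C\Delta\Lambda$. Both maxima have second moment at most $C\Delta^2\Lambda$, the last one by Doob's inequality. Hence $\mathbb EZ\le C\Delta b\Lambda$.

Suppose that neither exceptional event occurs and that some round is inactive. Let $\tau$ be the largest index with $\bar\sigma_\tau>\sigma_+$. Let $k'$ be the smallest index above $\tau$ with $\bar\sigma_{k'}<\sigma_-$, or $k'=n$ if there is none. Sum the increments of rounds $k',\dots,\tau+1$, using (4) in round $k'$ and in heavy rounds, and (5) in the others. This gives
$$\sigma_+<\bar\sigma_\tau\le\sigma_+/2+\sigma_+/4+Z .$$
Since $\sigma_+\ge cL\Delta/\sqrt b$, Markov's inequality bounds the probability of this by $Cb^{3/2}\Lambda/L$.

**The error.** We have $e_k^2\le\Delta^2/4+s_k^2\mathbf 1\{|s_k|>R\}$. By Lemma B.3 and Markov's inequality,
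$$\sum_{\text{active}}D_ks_k^2\mathbf 1\{|s_k|>R\}\le\Delta^2\mathcal D(A)/L,$$
except with probability $C/L$. The theorem follows from (1). ∎

For Corollary 3.2, note that $\kappa\le n^2+1$, so the failure probability is $o(1)$. Apply Markov's inequality to $\sum_kD_k$. Then use Proposition 2.1, $\Delta\le4R/L$, and $ih_i\le\sqrt{h_i}\operatorname{tr}H^{1/2}$. ∎

### B.2 Proof of Lemma B.1

In the next three proofs we condition on $\mathcal F_k$, drop the index $k$, and write $z=o_k=g/|g|$ for a standard Gaussian vector $g$ in $S_k$. Recall that $|g|$ and $z$ are independent.

The inverse of the compression to $z^\perp$ is $A_{k-1}^{-1}=A_k^{-1}-D_kA_k^{-1}zz^\top A_k^{-1}$. Therefore
$$\log\frac{\operatorname{tr}A_k^{-1}}{\operatorname{tr}A_{k-1}^{-1}}\ge\frac{|Mg|^2}{g^\top Mg}.$$
We have $\mathbb Eg^\top Mg=1$, $\mathbb E|Mg|^2=\omega$ and $\mathbb E|Mg|^4\le3\omega^2$. By the Cauchy–Schwarz and Hölder inequalities, the right side has expectation at least $(\mathbb E|Mg|)^2\ge\omega/3$. The left sides sum to at most $\log(n\kappa)$, which proves the first claim.

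Let $v$ be a top unit eigenvector of $M$. Then
$$|f|^2\le\frac{|Mz|^2}{(z^\top Mz)^2}\le\frac{\|M\|}{z^\top Mz}\le\frac1{\langle v,z\rangle^2},$$
and (F1) gives the second claim. ∎

### B.3 Proof of Lemma B.2

Let $X=k\,z^\top Mz$. We first show that, in conditional $L^8$ norm,
$$\|1/X\|_8\le C,\quad\|X-1\|_8\le C\sqrt\omega,\quad\big\|\sqrt k|Mz|\big\|_8\le C\sqrt\omega,\quad\|\langle Mu,z\rangle\|_8\le C\sigma\sqrt\omega. \tag{6}$$
The eigenvalues of $M$ sum to $1$ and are at most $\sqrt\omega\le1/20$. Concavity of the logarithm then gives $\mathbb Ee^{-tg^\top Mg}\le(1+t/10)^{-10}$. Integrating against $t^7\,dt$ bounds $\mathbb E(g^\top Mg)^{-8}$. Since $X=\mathbb E[g^\top Mg\mid z]$, Jensen's inequality gives the first bound. Likewise, $X-1=\mathbb E[g^\top(M-I/k)g\mid z]$, and this centered quadratic form has $L^8$ norm at most $C\sqrt\omega$. The last two bounds follow from (F1) and Minkowski's inequality.

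We have $|f|\le k|Mz|/X$ and
$$\langle u,f\rangle=k\langle Mu,z\rangle+k\langle Mu,z\rangle\frac{1-X}X-s. \tag{7}$$
Hölder's inequality, (3), (6) and $\omega\ge1/k$ give both second-moment bounds. They also show that the last two terms of (7) contribute at most $C\Delta\omega$ to $\mathbb EG$. By (F2), the first term contributes at most $2\sqrt\omega\,(\mathbb E[es])_+/\sigma$. It therefore suffices to prove
$$\mathbb E[es]\le C\Delta\sigma/\sqrt k. \tag{8}$$

Let $e_\infty(s)$ be the rounding error on the unbounded grid $\Delta(\mathbb Z+\frac12)$. Clipping moves the output towards zero, so $es\le e_\infty(s)s$. The Fourier series of $e_\infty$ is $\sum_{j\ge1}\frac\Delta{\pi j}\sin(2\pi js/\Delta)$. Thus, for $g_1\sim\mathcal N(0,1)$ and $\sigma\ge\sigma_-$,
$$\mathbb E[e_\infty(\sigma g_1)\sigma g_1]=2\sigma^2\sum_{j\ge1}e^{-2\pi^2j^2\sigma^2/\Delta^2}\le C\Delta\sigma/n .$$
By (F1), we can couple $s$ and $\sigma g_1$ so that they differ with probability at most $C/k$. Since $|e_\infty|\le\Delta/2$, the Cauchy–Schwarz inequality bounds the resulting change in expectation by $C\Delta\sigma/\sqrt k$. This proves (8). ∎

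### B.4 Proof of Lemma B.3

We may assume $k>k_0$ and $u\ne0$. Let $F(t)=t^2\mathbf 1\{|t|>R\}$ and $g_1=\langle g,u\rangle/|u|$. On the event $|g|^2\ge k$, we have $|s|\le\sigma|g_1|$. Hence
$$\mathbb E[DF(s)]\cdot\mathbb E\big[|g|^{-2};|g|^2\ge k\big]\le\mathbb E\frac{F(\sigma g_1)}{g^\top A_k^{-1}g}.$$
The second factor on the left is at least $c/k$.

By Anderson's inequality [1], the probability that a centered Gaussian vector shifted by $ta$ lies in a symmetric convex set is nonincreasing in $|t|$. So $\mathbb E[1/(g^\top A_k^{-1}g)\mid g_1]$ is nonincreasing in $|g_1|$, whereas $F(\sigma g_1)$ is nondecreasing. The right side is therefore at most $\mathbb EF(\sigma g_1)\cdot\mathbb ED/(k-2)$. Finally, $\mathbb EF(\sigma g_1)\le CR^2e^{-k_0/4}\le C\Delta^2L^{-2}$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Theorem 4.1

Take $K=\max\{20,20/\delta\}$, $\alpha_0=(KL)^{2C_1}$ and $N=\lfloor n/8\rfloor$ in Proposition 4.3. The claim follows because $R\ge\Delta/2$ and, by Proposition 2.1, $\mathcal D(H)\le C/n$. ∎

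### C.2 Proof of Proposition 4.3

Let $k_0=\lceil N^{1/4}\rceil$, and let $v$ be the top unit eigenvector of $H$. Call round $k$ *regular* if $\sigma_k\ge KR$ and $|E_kv|^2\in[k/(2n),2k/n]$. This event is $\mathcal F_k$-measurable.

**All rounds in $[k_0,N]$ are regular.** Fix such a $k$, and take $\varepsilon,\ell$ from Lemma 4.2. Let $\mu_i$ be the eigenvalues of $A_{2k}$, and let $m\in[k/2,3k/2]$. By (F4), except with probability $Ce^{-ck}$,
$$\mu_m\ge c\,m^{-\alpha}k/n .$$

For an upper bound, note that $A$ is at most the sum of three matrices: one of rank $m+\ell-1$, the matrix $(2N)^{-\alpha}I/n$, and one whose nonzero eigenvalues are $i^{-\alpha}$ for $i\ge m+\ell$. The last has trace at most $Ck(m+\ell)^{-\alpha}$. By (F5), except with probability $Ce^{-ck}$,
$$\mu_{m+\ell}\le C(m+\ell)^{-\alpha}k/n .$$
Since $\alpha\ge\varepsilon^{-2}$ and $C_1$ is large, $\mu_{m+\ell}/\mu_m\le C(1+2\varepsilon/3)^{-\alpha}\le\varepsilon^4$.

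By the restart property, Lemma 4.2 applies given $\mathcal F_{2k}$. We have $\varepsilon^2k\ge N^{1/8}$. A union bound over $k$ and $m$, together with (F3), shows that all rounds in $[k_0,N]$ are regular with probability $1-o(1)$. By (F3), we also have $|E_Nw|^2\le2N|w|^2/n$ with probability $1-o(1)$.

Let $\mathcal E$ be the event that both properties hold and $\mathrm{Err}<N^{1-10/K}R^2/n$. It remains to prove $\mathbb P(\mathcal E)=o(1)$.

**The top residual.** Define
$$r_k=\frac{\sqrt n}R\langle v,w-y_k\rangle,\qquad\eta_k=\frac{\sqrt n}R\langle v,x_k-w\rangle .$$
Then $\sqrt n\langle v,u_k\rangle/R=r_k+\eta_k$. In a regular round, (F2) gives
$$r_{k-1}=\Big(1-\frac{\gamma_k}k\Big)r_k-\frac{\gamma_k}k\eta_k-\xi_k,\qquad\gamma_k=\frac{\mathbb E_k[q_ks_k]}{\sigma_k^2}\in[0,1/K], \tag{9}$$
where $\xi_k$ is $\sqrt n\,q_k\langle v,o_k\rangle/R$ minus its conditional mean.

In such a round, (F1) gives $\mathbb E_k\xi_k^4\le C$. It also shows that $\mathbb P_k(|q_k|\ne R)\le1/K$, and that $\sqrt n\langle v,o_k\rangle$ has conditional density at most $1$. Thus $\mathbb P_k(|\xi_k|\le1/16)\le1/2$, and so $\mathbb E_k\xi_k^2\ge c$. In an irregular round, define $\gamma_k=0$ and $\xi_k=\operatorname{sign}\langle v,o_k\rangle$. The $\xi_k$ are then martingale differences that always satisfy these two moment bounds.

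The vector $\widehat w$ is feasible in the problem solved by $x_k$, and the two agree on $S_k^\perp$. Hence, on $\mathcal E$ and for $k\le N$,
$$\|x_k-w\|_H^2\le\mathrm{Err}+\lambda|E_k(\widehat w-w)|^2\le\mathrm{Err}+4R^2/n .$$
Moreover, $r_0^2\le n\,\mathrm{Err}/R^2$ and $|r_{k_0}-r_0|\le\sqrt{nk_0}\,|E_{k_0}v|\le2k_0$. Since $K\ge20$, it follows that $|r_{k_0}|$ and all $|\eta_k|$ with $k\le N$ are at most $CN^{1/2-5/K}$ on $\mathcal E$.

For $k_0<k\le a\le N$, define the $\mathcal F_k$-measurable weights
$$\pi_k^a=\prod_{j=k}^a(1-\gamma_j/j)^{-1}\in\big[1,(a/(k-1))^{1/K}\big].$$
Multiply (9) by $\pi_k^a$ and sum. On $\mathcal E$, uniformly for $a\in[N^{1-1/K},N]$,
$$\Big|r_a-\sum_{k_0<k\le a}\pi_k^a\xi_k\Big|\le CN^{1/2-4/K}\log N=o(\sqrt a). \tag{10}$$

**Anti-concentration.** Let $T=\lfloor\log N\rfloor$, $I=\lfloor\log\log N\rfloor$ and $a_i=\lfloor N/T^i\rfloor$ for $0\le i\le I$. For large $N$, all $a_i$ are at least $N^{1-1/K}$. For $i<I$, set
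$$Z_i=r_{a_i}-\sum_{a_{i+1}<k\le a_i}\pi_k^{a_i}\xi_k ,$$
which is $\mathcal F_{a_{i+1}}$-measurable. Given $\mathcal F_{a_i}$, its second moment is at least $r_{a_i}^2+ca_i$. By the Burkholder and Minkowski inequalities, its fourth moment is at most $C(r_{a_i}^2+a_i)^2$. The Paley–Zygmund inequality gives an absolute $c_1>0$ with
$$\mathbb P_{a_i}(|Z_i|\ge c_1\sqrt{a_i})\ge c_1 .$$

The remaining sum $\sum_{k_0<k\le a_{i+1}}\pi_k^{a_i}\xi_k$ has second moment at most $Ca_iT^{-1/2}$. If its absolute value is at most $c_1\sqrt{a_i}/2$, then (10) forces $|Z_i|<c_1\sqrt{a_i}$. Therefore
$$\mathbb P(\mathcal E)\le(1-c_1)^I+CIT^{-1/2}=o(1).\qquad∎$$

### C.3 Proof of Lemma 4.2

Put $B=KL$ and recall that $\nu=\Delta^2/48$, so $K^2R^2\le12B^2\nu$. We may assume $k\ge\varepsilon^{-2}$, since otherwise the claim is vacuous.

Let $G$ be the least integer with $(15/14)^G>260B^4$, and let $\bar\ell=2^{G+1}\ell$. Then $\bar\ell/k\le\varepsilon B^{C}$, with $C$ independent of $C_1$. By taking $C_1$ large, we can therefore make $\varepsilon B^4$ and $B^2\bar\ell/k$ smaller than any prescribed absolute constant. We use this without further comment.

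**The shortest correction.** Let $W_m$ be the span of the top $m$ eigenvectors, with projection $P_m$. Fix $m\in[k/2,3k/2]$. For $t\ge m$, let $p_t$ be the shortest vector in $S_t$ with
$$P_m(p_t+y_t-w)=0 .$$
It exists almost surely and lies in $U_t=E_tW_m$. Let $\Pi_t$ project onto $U_t$, and put $\psi_t=|p_t|^2/t$ and $\tau_t=\langle p_t,o_t\rangle$.

The solutions of the constraint form the affine space $p_t+(S_t\cap U_t^\perp)$. Among those whose $o_t$-coordinate is $q_t$, the shortest is $p_{t-1}+q_to_t$. Hence, for $t>m$,
$$|p_{t-1}|^2+q_t^2=|p_t|^2+\frac{(q_t-\tau_t)^2}{|(I-\Pi_t)o_t|^2}. \tag{11}$$

Let $\varrho_t$ be the cosine of the angle between $p_t$ and $u_t$, taken to be $0$ if either vector vanishes. Write $p_t=\beta u_t+p^\perp$ with $p^\perp\perp u_t$. By (F2) and (F6),
$$\mathbb E_t(q_t-\tau_t)^2=\mathbb E_t(Q(s_t)-\beta s_t)^2+|p^\perp|^2/t\ge\nu+\psi_t(1-\varrho_t^2). \tag{12}$$

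**The good event.** We require the following for all $m\in[k/2,3k/2]$ and $t\in[m+2\ell,2k]$, where $m'=m+\ell$.

- **(a)** $|E_tx|\ge c\varepsilon|x|$ for every $x\in W_{m'}$.
- **(b)** The projection of $Aw$ onto $S_t\cap W_{m'}^\perp$ has norm at least $c\sqrt\varepsilon\,|(I-P_{m'})Aw|$.
- **(c)** $|(I-\Pi_t)o_t|^2\le2(t-m)/t$.

For each such $m$ and each $d\in\{2\ell,4\ell,\dots,2^G\ell\}$, we also require:

- **(d)** $\displaystyle\sum_{d<t-m\le2d}\mathbf 1\{\psi_t\le13B^2\nu\}\big[\mathbb E_t(q_t-\tau_t)^2-(q_t-\tau_t)^2\big]\le d\nu/100.$

Property (a) follows from (F4). The space in (b) has dimension $t-m'\ge\ell$ and is uniformly distributed in $W_{m'}^\perp$, so (b) and (c) follow from (F3). Property (d) follows from (F7), since $\mathbb E_t(q_t-\tau_t)^4\le CB^4\nu^2$ whenever the indicator is $1$. The total failure probability is at most $Ck^2e^{-c\varepsilon^2k}$. The rest of the proof is deterministic on this event.

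**GPTQ nearly contains the shortest correction.** We claim that, for $t\ge\max\{k,m+2\ell\}$,
$$|\Pi_tu_t-p_t|\le\varepsilon\sqrt t\,(\sigma_t+R). \tag{13}$$
Since $E_tA(x_t-w)=0$, the vectors $Aw$ and $Ax_t$ have the same projection onto $S_t\cap W_{m'}^\perp$. That projection has norm at most $\mu_{m'}|x_t|$. By (b),
$$|(I-P_{m'})A(x_t-w)|\le C\varepsilon^{-1/2}\mu_{m'}|x_t| .$$
The optimality condition also gives $E_tP_{m'}A(x_t-w)=-E_t(I-P_{m'})A(x_t-w)$. By (a),
$$\mu_m|P_m(x_t-w)|\le|P_{m'}A(x_t-w)|\le C\varepsilon^{-3/2}\mu_{m'}|x_t| .$$
Next, $P_m(\Pi_tu_t-p_t)=P_m(x_t-w)$. The map $P_m:U_t\to W_m$ is the adjoint of $E_t:W_m\to U_t$, so its singular values are at least $c\varepsilon$. Thus
$$|\Pi_tu_t-p_t|\le C\varepsilon^{-5/2}\frac{\mu_{m'}}{\mu_m}|x_t|\le\varepsilon|x_t| .$$
Finally, $|x_t|\le|u_t|+R\sqrt{2k-t}\le\sqrt t(\sigma_t+R)$, which proves (13).

**Raising the load.** Let $I=\lceil4K^2R^2/\nu\rceil\le49B^2$, so that $I\bar\ell\le k/2$. We prove by induction on $i\le I$ that
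$$\sigma_j^2\ge i\nu/4\qquad\text{for all }j\in[k,\,3k/2-i\bar\ell]. \tag{14}$$
The case $i=0$ is trivial, and the case $i=I$ gives the lemma.

Assume (14) for some $i<I$, and write $a=i\nu/4\le12B^2\nu$. Suppose, for a contradiction, that $\sigma_j^2<a+\nu/4$ for some $j\in[k,3k/2-(i+1)\bar\ell]$. Take $m=j-2\ell$ and consider $t\in[j,m+\bar\ell]$. By the induction hypothesis, $\sigma_t^2\ge a$ throughout this range. Define
$$Y_t=\frac1j\Big(|p_t|^2+\sum_{t<t'\le m+\bar\ell}q_{t'}^2\Big).$$
By (11) and (c), for $t>j$,
$$Y_{t-1}-Y_t\ge\frac{(q_t-\tau_t)^2}{2(t-m)}\ge0. \tag{15}$$
By (13), $\psi_j\le\sigma_j^2+C\varepsilon B^2\nu$. Also $Y_j\le\psi_j+\bar\ell R^2/k$ and $t/j\le1+\bar\ell/k$. Hence, throughout the range,
$$\psi_t\le Y_t\le a+\nu/3,\qquad Y_t-\psi_t\le\nu/100. \tag{16}$$

Let $\phi(x)=\nu+\min\{x,a-x\}$. This function is $1$-Lipschitz, and $\phi(Y_t)\ge2\nu/3$. We claim that
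$$\mathbb E_t(q_t-\tau_t)^2\ge\phi(\psi_t)/2\ge\phi(Y_t)/3. \tag{17}$$
The second inequality follows from (16). If $\psi_t\ge a$, the first follows from (12), because $\phi(\psi_t)\le\nu$. If $\psi_t<a$, then $a\ge\nu/4$. Using $\langle p_t,u_t\rangle=\langle p_t,\Pi_tu_t\rangle$ and (13), we get
$$|\varrho_t|\le\frac{\sqrt{\psi_t}+\varepsilon(\sigma_t+R)}{\sigma_t}\le\sqrt{\psi_t/a}+C\varepsilon B .$$
Then the right side of (12) is at least $0.99\nu+\psi_t(1-\psi_t/a)\ge\phi(\psi_t)/2$. This proves (17).

Now split the rounds $t\in(j,m+\bar\ell]$ into the $G$ blocks appearing in (d). By (16), all the indicators in (d) equal $1$. Consider a block in which $Y_t$ starts at $Y$ and increases by $\Gamma$. By (15), (17) and (d),
$$\Gamma\ge\frac14\Big(\frac{\phi(Y)-\Gamma}3-\frac\nu{100}\Big),\qquad\text{so}\qquad\Gamma\ge\frac{\phi(Y)}{14}.$$
Since $\phi(Y)=\min\{Y+\nu,\,a+\nu-Y\}$, each block multiplies the ratio
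$$\frac{Y+\nu}{a+\nu-Y}$$
by at least $15/14$. By (16), this ratio stays in $[1/(13B^2),20B^2]$. That contradicts the choice of $G$ and completes the induction. ∎

## D Missing Proofs in Section 5

### D.1 Proof of Theorem 5.1

Since $L\ge2$, there is an absolute $C$ with $40\alpha\le L^C$. Choose $c$ so that $b\le c\log\log n$ implies $L^C\le\sqrt{\log n}$. For large $n$, we then have
$$N\ge e^{\sqrt{\log n}},\qquad\alpha\le N^{1/8},\qquad\frac1{2\log n}\le R\le\log^2n .$$
By Proposition 2.1, $\mathcal D(H)=O((1+\theta n_1^2)/n)=O(1/n)$. Let $\beta=(2N)^{-\alpha}/n$. Then $\beta\ge n^{-1.1}$, so $\theta\le\beta/2$.

Suppose that $\lambda\le\beta/2$. Condition on $w$, which satisfies $|w|^2\le2n$ with probability $1-o(1)$. Then
$$\lambda(|w|^2+nR^2)\le(2N)^{-\alpha}(1+R^2/2)\le R^2/N,$$
so Proposition 4.3 applies with $K=20$. With probability $1-o(1)$,
$$\frac{\mathrm{Err}}{\Delta^2\mathcal D(H)}=\Omega(\sqrt N),$$
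which is at least $n^{1/(40\alpha)}\ge n^{2^{-Cb}}$ for large $n$.

If $\lambda>\beta/2$, Lemma 5.2 shows that the same ratio is $\Omega(n^{0.1}/\log^3n)$, which is larger still. ∎

### D.2 Proof of Lemma 5.2

The coordinates $w_k=\langle w,o_k\rangle$ are independent standard Gaussians, independent of the basis. Define
$$d_k=q_k-w_k,\qquad f_k=\sum_{j>k}d_jo_j,\qquad c_k=u_k-E_kw=-A_k^{-1}E_kAf_k .$$
In this proof we use the filtration $\mathcal G_k$ generated by $(o_j,w_j)_{j>k}$. The correction $c_k$ is $\mathcal G_k$-measurable, and $s_k=w_k+a_k$ with $a_k=\langle c_k,o_k\rangle$.

For $g\sim\mathcal N(0,1)$, let $\chi(a)=\mathbb EQ(g+a)$. This function is odd, nondecreasing and $R$-Lipschitz. Given $\mathcal G_k$ and $o_k$, the mean of $d_k$ is $\chi(a_k)$.

**The corrections are small.** Let $V$ project onto the top $2N\le n^{0.1}$ eigenvectors, let $H_0=VH$, and let $P$ project onto the eigenspace of $\theta$. Put $z_k=Vf_k$ and $k_*=\lceil n_1/2\rceil$. Let $\Sigma_k=VE_kV$, viewed as an operator on the range of $V$. With $\eta=n^{-1/4}$, define the $\mathcal G_k$-measurable event
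$$\Omega_k=\{\|(n/j)\Sigma_j-I\|\le\eta\text{ for all }j\ge k\}.$$
By (F4) with $t=n^{0.1}$, we have $\mathbb P(\Omega_{k_*})=1-o(1)$.

Let $k\ge k_*$. If $H$ is replaced by $H_0$ while $f_k$ is kept fixed, the correction becomes
$$c_k'=-E_k(\Sigma_k+\lambda H_0^{-1})^{-1}z_k ,$$
with inverses taken on the range of $V$. On $\Omega_k$, the matrix $(\Sigma_k+\lambda H_0^{-1})^{-1}$ is positive definite with norm at most $2n/k$, and $\|\Sigma_k-(k/n)I\|\le\eta k/n$. Therefore
$$|c_k'|^2\le\frac{8n}k|z_k|^2,\qquad\langle c_k',z_k\rangle\le2\eta|z_k|^2. \tag{18}$$

Subtracting the optimality conditions for $c_k$ and $c_k'$ gives $|c_k-c_k'|\le(\theta/\lambda)(|c_k|+|f_k|)$. Since $\theta/\lambda\le2n^{-0.7}$ and $|z_k|\le|f_k|$, (18) yields $|c_k-c_k'|\le Cn^{-0.65}|f_k|$. As $\mathbb E|f_k|^2\le2n(1+R^2)$, for large $n$ we obtain
$$\mathbb E[|c_k-c_k'|^2;\Omega_k]\le\eta. \tag{19}$$

Now $z_{k-1}=z_k+d_kVo_k$. By (F2),
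$$\mathbb E[d_k\langle z_k,o_k\rangle\mid\mathcal G_k]=\gamma_k\langle c_k,z_k\rangle/k\qquad\text{for some }\gamma_k\in[0,R].$$
On $\Omega_k$, (18) gives $\langle c_k,z_k\rangle\le3\eta|z_k|^2+|c_k-c_k'|^2/\eta$. On the same event, $\mathbb E[|Vo_k|^2\mid\mathcal G_k]\le4N/n$. Thus $m_k=\mathbb E[|z_k|^2;\Omega_k]$ satisfies $m_n=0$ and
$$m_{k-1}\le\Big(1+\frac{6R\eta}k\Big)m_k+\frac{2R}k+\frac{8(1+R^2)N}n .$$
Since $R\le\log^2n$, it follows that $m_k\le n^{0.11}$ for all $k\ge k_*$. By (18) and (19), $\mathbb E[a_k^2;\Omega_k]=\mathbb E[|c_k|^2;\Omega_k]/k\le Cn^{0.21}/k$. Markov's inequality now shows that, with probability $1-o(1)$,
$$\sum_{k>k_*}\chi(a_k)^2\le\sqrt n. \tag{20}$$

**The rounding noise survives.** Condition on the whole basis. The variables $\xi_k=d_k-\chi(a_k)$ are martingale differences with respect to $w_n,w_{n-1},\dots$, and their conditional fourth moments are at most $C(1+R)^4$. For each $a$, the variable $Q(g+a)-g$ has density at most $L/\sqrt{2\pi}$. A density bounded by $M$ has variance at least $1/(12M^2)$, so the conditional variances are at least $1/(2L^2)$.

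Let $P'$ project onto $\operatorname{range}(P)\cap S_{k_*}^\perp$, whose dimension lies in $[n_1/3,n_1]$. With $p_{jk}=\langle o_j,P'o_k\rangle$,
$$\Big|P'\sum_k\xi_ko_k\Big|^2=\sum_kp_{kk}\xi_k^2+2\sum_{j>k}p_{jk}\xi_j\xi_k .$$
If each $\xi_k^2$ is replaced by its conditional mean, the first sum is at least $n_1/(6L^2)$. The remainder of the right side is a sum of martingale differences with second moment at most
$$C(1+R)^4\sum_{j,k}p_{jk}^2\le C(1+R)^4n_1 .$$
By Chebyshev's inequality, $|P'\sum_k\xi_ko_k|^2\ge n_1/(7L^2)$ with probability $1-o(1)$. Since $P'o_k=0$ for $k\le k_*$, combining this with (20) gives
$$\mathrm{Err}\ge\theta|P'(\widehat w-w)|^2\ge\frac{\theta n_1}{8L^2}=\frac1{8L^2n_1}.\qquad∎$$

### D.3 Proof of Proposition 5.3

Let $v_i$ be the eigenvectors of $H$. With probability $1-o(1)$, we have $|\langle w,o_j\rangle|\le R$ and $\langle v_i,o_j\rangle^2\le C\log n/n$ for all $i,j$.

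Start a continuous walk at $w$, and freeze each coordinate when it reaches $\mathcal A$. While $k$ coordinates are free, move by standard Brownian motion in the space of vectors supported on them and orthogonal to $v_1,\dots,v_{\lfloor k/2\rfloor}$. This space has dimension at least $k/2$.

While $k\in(2^{j-1},2^j]$, the total variance grows at rate at least $2^{j-2}$, and the squared displacement is at most $2^j\Delta^2$. This phase therefore has expected duration at most $4\Delta^2$. The component along $v_i$ is a martingale. It moves only when $k<2i$, and then at variance rate at most $Ck\log n/n$. Summing over the phases, its final squared displacement has expectation at most $C\Delta^2i\log n/n$. Multiplying by $h_i$, summing over $i$ and applying Proposition 2.1 completes the proof. ∎
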